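# Anonymous Shoppers and the Limits of Track / Do-Not-Track

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali, Lewis, and Vasserman study consumers who privately disclose evidence about their tastes to competing firms. They construct one equilibrium for all-or-nothing evidence and a better one for rich evidence. They conjecture that, in duopoly and among pure-strategy equilibria, the first is consumer-optimal, and that the second is too whenever greedy segmentation is optimal. Both conjectures are false. In every covered market with symmetric log-concave tastes and two or more firms, all-or-nothing evidence supports a pure-strategy equilibrium that consumers prefer ex ante even to their rich-evidence equilibrium. In it, some nearly indifferent consumers stay anonymous to every firm. For two firms that do not randomize prices, I find the exact limit of what all-or-nothing evidence can achieve. The limiting average price is at most $3-\sqrt2-\frac12\ln 2\approx1.239$ times the information-design minimum, and this constant is sharp.

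## 1 Introduction

A track / do-not-track rule gives a consumer one choice per firm: let it see everything about her, or nothing. Finer controls would let her certify some facts and withhold others, but they are harder to build. To judge what they add, one needs to know how much the coarse rule can deliver.

Ali, Lewis, and Vasserman (2023), henceforth ALV, show that the coarse rule, which they call *simple evidence*, can help consumers when firms compete. In their equilibrium, consumers with weak brand preferences reveal themselves to all firms. Those with strong preferences reveal themselves to all but their favorite. With *rich evidence*, ALV lower prices further through a greedy segmentation.

For the Hotelling duopoly, ALV conjecture that their simple-evidence equilibrium is best for consumers among those with pure-strategy pricing. They conjecture the same of their rich-evidence equilibrium whenever greedy segmentation is optimal, as it is for uniform tastes. (See the last footnote of Section 4.2 in the August 2020 arXiv version, whose numbering I follow.) This paper asks: *how low can track / do-not-track push prices?*

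The answer involves consumers who do not appear in ALV's construction. Call a firm's price to someone who discloses nothing its *list price*. In ALV's equilibrium only loyal customers face that price. Suppose that a few nearly indifferent consumers also stay anonymous, to all firms. A firm that raises its list price now loses customers at two margins, so a lower list price can be sustained. The anonymous consumers pay more than before, but the larger group of loyal consumers pays less.

**A Preview:** I work in ALV's competitive models, with a covered market and a symmetric log-concave distribution of tastes. Let $\pi$ be the total profit that firms can guarantee themselves when each faces rivals who price at cost. No equilibrium has an average price below $\pi$. ALV's two equilibria have average prices of at least $\frac32\pi$ and $\frac43\pi$ (Proposition 1).

For any number of firms, I construct pure-strategy equilibria with simple evidence whose average prices approach an explicit value $C^*$ (Proposition 2). With two firms, no simple-evidence equilibrium with deterministic prices does better for consumers, even if it is asymmetric or the consumer randomizes (Proposition 3). Moreover,

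$$C^*\le\left(3-\sqrt2-\tfrac12\ln2\right)\pi,$$

with equality on the uniform Hotelling line (Proposition 4). The constant is below $4/3$, so both of ALV's equilibria are beaten for *every* distribution in the class. Finally, on the uniform line, rich evidence can bring consumers' cost below $\frac{15}{14}\pi$ (Proposition 5).

**Implications:** Simple evidence can deliver all of the ex ante gain that ALV's greedy segmentation obtains under competition, and more. The extra gain is unevenly shared, however. With two firms, simple evidence and deterministic prices, any improvement on ALV's equilibrium must hurt some types. In my equilibria every type still does better than without personalized pricing.

**Relationship to Literature:** The game is ALV's, as is the device of having loyal consumers disclose to rival firms. Prices under full revelation are those of Thisse and Vives (1988). I know of no earlier work that settles the conjectures.

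The floor $\pi$ comes from the study of information design in oligopoly (Bergemann, Brooks, and Morris, 2025; Elliott, Galeotti, Koh, and Li, forthcoming). A designer can attain it, but need not respect the consumer's incentives to disclose. Ali, Kleiner, and Zhang (2026) show that disclosure can approximate design when there is one receiver and every closed set is a message. Here there are several receivers and, in the main results, two messages per type.

Three ingredients have precedents. Filling in demand until a seller is indifferent over a range of prices follows Bergemann, Brooks, and Morris (2015). Armstrong and Zhou (2022) sharpen competition by creating nearly indifferent consumers, through what consumers learn about their own tastes. Belleflamme and Vergote (2016) show, for a monopolist, that those who hide affect the price that others pay.

**Outline:** Section 2 gives an example. Section 3 contains the general analysis of simple evidence. Section 4 turns to rich evidence, and Section 5 concludes. Proofs are in the Appendix.

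## 2 An Example

Firms $L$ and $R$ sit at $-1$ and $1$. The consumer's location $t$ is uniform on $[-1,1]$, and her transport cost equals distance. She will therefore pay up to $2|t|$ extra for the nearer product. ALV's simple-evidence equilibrium has a list price of $1$ and an average price of $3/4$. Their rich-evidence equilibrium has an average price of $2/3$.

Consider instead the following behavior, in which everyone buys from the nearer firm.

| Location | Reveals $t$ to | Nearer firm charges | Farther firm charges |
|---|---|---|---|
| $\lvert t\rvert<1/24$ | neither firm | $3/4$ | $3/4$ |
| $1/24\le\lvert t\rvert<3/8$ | both firms | $2\lvert t\rvert$ | $0$ |
| $\lvert t\rvert\ge3/8$ | the farther firm | $3/4$ | $0$ |

**Observation 1.** *This is an equilibrium outcome with either simple or rich evidence. Its average price is $23/36<2/3$.*

At its list price, a firm sells with probability $\frac5{16}+\frac1{48}=\frac13$ and earns $\frac14$. No other list price earns more:

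- An increase of $x\le\frac1{12}$ earns $(\frac34+x)(\frac13-\frac x2)\le\frac14$.
- A larger increase, to $p\le 2$, loses all the anonymous consumers and earns $p(2-p)/4\le\frac14$.
- A cut of $x$ earns at most $(\frac34-x)(\frac13+\frac x4)\le\frac14$.

Why does an anonymous consumer not reveal herself? Messages are private. A firm that unexpectedly learns her location still believes that its rival charges $3/4$, so it only matches that offer. Lemma 2 in the Appendix deters all other unexpected messages in the same way.

The average price is $\frac23\cdot\frac34+(\frac38)^2-(\frac1{24})^2=\frac{23}{36}$. One consumer in twenty-four stays anonymous, and the list price falls by a quarter. This already refutes both conjectures.

## 3 How Anonymity Amplifies Competition

### 3.1 Environment

**The Market.** There are $n\ge2$ firms with zero costs. A consumer of type $t\in T$ values product $i$ at $u_i(t)$ and buys exactly one product. The market takes one of ALV's two forms:

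- *The line:* $n=2$, $T=[-1,1]$, $u_L(t)=V-(1+t)$ and $u_R(t)=V-(1-t)$. The density of $t$ is symmetric about $0$.
- *The cube:* $T=[\underline t,\overline t]^n$ and $u_i(t)=t_i$. The density of $t$ is invariant under permutations of the coordinates.

In both cases the density $f$ is continuous, strictly positive and log-concave on $T$. These assumptions hold throughout.

**Disclosure.** The consumer privately sends each firm a set containing her type. With simple evidence the set is $\{t\}$ or $T$. With rich evidence it is any closed convex subset of $T$. Firms then simultaneously quote nonnegative prices, and she chooses a product.

An equilibrium is a perfect Bayesian equilibrium. It has *deterministic prices* if each firm's price is a function of the message it receives. The consumer may still randomize.

**Notation.** Firm $i$'s advantage is $d_i(t)=u_i(t)-\max_{j\ne i}u_j(t)$. The consumer's *margin* is $v=\max_i d_i\ge0$, and a firm attaining it is her *favorite*. Let $S(x)=\Pr(v>x)$, and let $g$ be the density of $v$. Define

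$$m=\arg\max_p\,pS(p),\qquad \pi=mS(m).$$

The price $m$ is ALV's local monopoly price.

A consumer's *cost* is $\max_i u_i(t)$ minus her payoff. It equals the price she pays if she buys from her favorite. Maximizing ex ante consumer surplus is the same as minimizing expected cost.

### 3.2 Three Benchmarks

In ALV's simple-evidence equilibrium (their Propositions 6 and 9), the expected cost is $C_{\rm simple}=E\min\{v,m\}$.

Their rich-evidence equilibrium (Propositions 7 and 10) starts from the largest margin $p_0$ and lets $p_s$ be the lowest maximizer of $p\,(S(p)-S(p_{s-1}))$. Margins in $(p_s,p_{s-1}]$ pay $p_s$. Write $C_{\rm greedy}$ for its expected cost.

**Proposition 1.** *Every equilibrium, pure or mixed and with either kind of evidence, has expected cost at least $\pi$. Moreover, $C_{\rm simple}\ge\frac32\pi$ and $C_{\rm greedy}\ge\frac43\pi$.*

The first statement is the known information-design floor. The other two bounds hold with equality on the uniform line.

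### 3.3 Constructing Equilibria with Anonymous Shoppers

Suppose that all firms list a price $p<m$. Their total profit at that price must be at least $\pi$, or some firm would switch to $m$. A small increase loses loyal customers at rate $g(p)$ and anonymous ones at rate at most $g(0)$. It is unprofitable only if total list-price sales are at most $p\,(g(0)+g(p))$. These two requirements suggest the list price $a\in(0,m)$ that solves

$$a^2\big(g(0)+g(a)\big)=\pi. \tag{1}$$

Next, define

$$\delta(p)=\frac{\pi}{p}-S(p)\quad\text{for }0<p\le m,\qquad \delta(p)=0\quad\text{for }p>m.$$

For $p\le m$, this is the extra demand that firms could have at price $p$ without earning more than $\pi$. An anonymous consumer with margin $x$ stays with her favorite until its price reaches $a+x$. So I allow at most $\delta(a+x)$ anonymous consumers to have margins above $x$. The remaining consumers with margins below $a$ reveal themselves and pay their margins. This leads to

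$$C^*=\pi+\int_0^a\big[S(x)-S(a)-\delta(a+x)\big]^+dx. \tag{2}$$

**Proposition 2.** *For every $n\ge2$ and $\varepsilon>0$, there is a finite union of intervals $B\subset[0,a)$ and a pure-strategy equilibrium with simple evidence in which:*

- *types with $v\in B$ conceal from every firm and pay $a$;*
- *the other types with $v<a$ reveal to every firm and pay $v$;*
- *types with $v\ge a$ conceal only from their favorite and pay $a$.*

*Every type buys from her favorite, and the expected cost is at most $C^*+\varepsilon$. The same outcome is an equilibrium outcome with rich evidence.*

Without personalized pricing, the symmetric equilibrium price is $1/g(0)\ge m>a$. Every type is therefore strictly better off than in that benchmark.

### 3.4 Optimal Equilibrium Segmentation

The reasoning behind (1) and (2) assumed equal list prices and held list-price profit at $\pi$. One might hope to do better by treating the firms differently, or by conceding extra profit so that more consumers can be pooled. In a duopoly neither helps.

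**Proposition 3.** *Let $n=2$, and consider any equilibrium with simple evidence and deterministic prices.*

1. *Both list prices are at least $a$, and the expected cost is at least $C^*$.*
2. *If no type's cost exceeds her margin $v$, then every type's cost is at least $\min\{v,m\}$.*

By Propositions 2 and 3, $C^*$ is the exact infimum of expected cost over the class of equilibria in ALV's first conjecture.

Part 2 says what survives of that conjecture. Full revelation gives each type a cost of $v$, so ALV's equilibrium is optimal in this class if no type may fare worse than under full revelation. The game itself gives no such guarantee, because a consumer cannot prove to one firm what she has shown the other. The beliefs that keep her anonymous are *passive* (McAfee and Schwartz, 1994): a firm that unexpectedly learns her type assumes that she sent its rivals her equilibrium message. ALV make the same assumption in proving their Proposition 7.

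### 3.5 How Much Consumers Gain

**Proposition 4.** *For every $n\ge2$,*

$$C^*\le\left(3-\sqrt2-\tfrac12\ln2\right)\pi<1.24\,\pi .$$

*The first inequality is an equality on the uniform line.*

Propositions 1, 2 and 4 together show that, in every market considered here, simple evidence supports a pure-strategy equilibrium whose expected cost is:

- more than 17% below that of ALV's simple-evidence equilibrium;
- more than 7% below that of ALV's rich-evidence equilibrium;
- less than 24% above that of any equilibrium, including those with rich evidence and random prices.

Proposition 3 shows that the constant in Proposition 4 cannot be lowered by using other simple-evidence equilibria with deterministic prices.

## 4 What Rich Evidence Adds

Rich evidence lets a consumer give her favorite's rival a partial picture of her tastes. The rival then makes an offer that she only just declines, which creates further marginal customers for her favorite.

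**Proposition 5.** *On the uniform line, rich evidence supports a pure-strategy equilibrium with expected cost below $15/28=\frac{15}{14}\pi$.*

In this equilibrium a firm that raises its list price loses customers at three margins. Sustaining the third requires a few consumers to buy from the farther firm. The table collects the results for the uniform line.

| Outcome | Expected cost |
|---|---|
| No personalized pricing | $2$ |
| ALV, simple evidence | $0.750$ |
| ALV, rich evidence | $0.667$ |
| Infimum with simple evidence and deterministic prices | $0.620$ |
| Proposition 5, rich evidence | $0.536$ |
| Floor for all equilibria | $0.500$ |

With deterministic prices, rich evidence is thus strictly more powerful than simple evidence in this market.

## 5 Conclusion

Nearly indifferent consumers can lower average prices by staying anonymous, because their presence disciplines list prices. In covered, symmetric log-concave markets, this effect is strong enough for track / do-not-track to outperform greedy segmentation with rich evidence. With two firms and deterministic prices, formula (2) gives its exact limit.

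I have not found the exact optimum with random prices, with three or more firms, or with rich evidence. In each case the results place the infimum of expected cost between $\pi$ and $1.24\pi$. Like ALV's constructions, mine show what some equilibrium achieves and leave open how consumers would coordinate on it.

## References

Ali, S. N., A. Kleiner, and K. Zhang (2026): "From Design to Disclosure," arXiv:2411.03608.

Ali, S. N., G. Lewis, and S. Vasserman (2023): "Voluntary Disclosure and Personalized Pricing," *Review of Economic Studies*, 90, 538–571. Version of August 2020: arXiv:1912.04774.

Armstrong, M., and J. Zhou (2022): "Consumer Information and the Limits to Competition," *American Economic Review*, 112, 534–577.

Belleflamme, P., and W. Vergote (2016): "Monopoly Price Discrimination and Privacy: The Hidden Cost of Hiding," *Economics Letters*, 149, 141–144.

Bergemann, D., B. Brooks, and S. Morris (2015): "The Limits of Price Discrimination," *American Economic Review*, 105, 921–957.

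Bergemann, D., B. Brooks, and S. Morris (2025): "On the Alignment of Consumer Surplus and Total Surplus under Competitive Price Discrimination," *American Economic Journal: Microeconomics*, 17(4), 234–259.

Elliott, M., A. Galeotti, A. Koh, and W. Li (forthcoming): "Market Segmentation Through Information," *Review of Economic Studies*.

McAfee, R. P., and M. Schwartz (1994): "Opportunism in Multilateral Vertical Contracting: Nondiscrimination, Exclusivity, and Uniformity," *American Economic Review*, 84, 210–230.

Prékopa, A. (1973): "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum*, 34, 335–343.

Thisse, J.-F., and X. Vives (1988): "On the Strategic Choice of Spatial Price Policy," *American Economic Review*, 78, 122–137.

## A Appendix

The only outside result used is Prékopa's (1973) theorem: integrating a log-concave function over some of its variables gives a log-concave function of the others.

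Let $\bar v$ be the largest margin. Define

$$b(x)=\frac{\pi}{(a+x)^2}-g(a+x)\quad\text{for }0\le x\le m-a,\qquad b(x)=0\quad\text{for }x>m-a.$$

**Lemma 1.**

*(i) The density $g$ is positive, continuous, nonincreasing and log-concave on $[0,\bar v)$. For every real $x$, $\;n\Pr(d_i\ge x)\le e^{-g(0)x}$.*

*(ii) The price $m$ is unique, $\pi=m^2g(m)$, and $mg(0)\le1$. On $[0,m]$, the right derivative of $-\ln g$ is at most $1/m$.*

*(iii) Equation (1) has a unique solution in $(0,m)$, and $\pi<a\le m/\sqrt2$.*

*(iv) The function $b$ is continuous, $0\le b\le g$, and $\delta(a+x)=\int_x^\infty b$ for $x\ge0$.*

*Proof.* (i) On the line, $g(x)=f(x/2)$, which has the stated properties. On the cube, extend $f$ by zero. Then

$$g(x)=n(n-1)\int f(s+x,s,z)\,\mathbf 1\{s\ge z_k\text{ for all }k\}\,ds\,dz,\qquad z\in\mathbb R^{n-2},$$

which is log-concave by Prékopa's theorem.

For $0\le\eta\le x/2$, the point $(s+x-\eta,s+\eta,z)$ is a convex combination of $(s+x,s,z)$ and $(s,s+x,z)$. By symmetry and log-concavity, its density is at least $f(s+x,s,z)$. Since also $s+\eta\ge s$, it follows that $g(x-2\eta)\ge g(x)$. So $g$ is nonincreasing and hence positive below $\bar v$. It is continuous there by log-concavity, where I set $g(0)=g(0+)$.

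Because $d_i$ is concave, Prékopa's theorem shows that $n\Pr(d_i\ge x)$ is log-concave on $\mathbb R$. It equals $S(x)$ for $x\ge0$. Its logarithm vanishes at $0$ and has right derivative $-g(0)$ there, which gives the exponential bound.

(ii) Since $S$ is log-concave, $g/S$ is nondecreasing. So $m$ is the unique solution of $mg(m)=S(m)$, and $g(0)\le g(m)/S(m)=1/m$. Let $k$ be the right derivative of the convex function $-\ln g$ at $m$. Then $g(s)\le g(m)e^{-k(s-m)}$. Integrating over $s\ge m$ gives $kS(m)\le g(m)$, so $k\le1/m$. Convexity extends the bound to $[0,m]$.

(iii) By (ii), $p^2g(p)$ is strictly increasing on $[0,m]$. So $p^2(g(0)+g(p))$ increases continuously from $0$ to a value above $\pi$, and $a$ is unique. Next, $m^2g(m)=\pi\ge2a^2g(m)$ gives $a\le m/\sqrt2$. Finally, $S(x)\le e^{-g(0)x}$ gives $\pi\le1/(e\,g(0))$. Hence $a^2\ge\pi/(2g(0))\ge e\pi^2/2>\pi^2$.

(iv) Since $p^2g(p)\le\pi$ on $[0,m]$, with equality at $m$, the function $b$ is nonnegative and continuous. By (ii), both $(a+x)^2g(x)$ and $(a+x)^2g(a+x)$ increase on $[0,m-a]$. Their sum is $\pi$ at $x=0$, so $b\le g$. The integral formula follows from $\delta'(a+x)=-b(x)$ and $\delta(m)=0$. ∎

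**Lemma 2.** *Suppose that, in a candidate profile, all firms have the same list price $q$ and no type's cost exceeds $q$. Then off-path messages can be assigned beliefs and optimal prices so that no type gains by sending them.*

*Proof.* After an off-path message $M$, let firm $i$ believe that the type maximizes $d_i$ on $M$ and has sent $T$ to every rival. Let it charge $(q+\max_Md_i)^+$. If exactly one firm has received an off-path message, let the consumer break ties toward that firm. Otherwise let her break ties toward a favorite. The firm's price is then optimal given its belief.

For any $t\in M$, this offer yields at most $u_i(t)-q-d_i(t)=\max_{j\ne i}u_j(t)-q$. Accepting it therefore costs her at least $q$. ∎

### Proof of Proposition 1

A firm that charges $m$ after every message sells whenever $d_i>m$, so it earns at least $\pi/n$. Expected cost is at least total profit, and hence at least $\pi$.

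By Lemma 1,

$$C_{\rm simple}=\pi+\int_0^m xg(x)\,dx\ge\pi+\tfrac12m^2g(m)=\tfrac32\pi.$$

For the greedy equilibrium, let $R_s=p_s(S(p_s)-S(p_{s-1}))$, so that $R_1=\pi$. The first-order condition for $p_s$ gives $R_s=p_s^2g(p_s)$. Trying the price $p_s/2$ at the next step gives $R_{s+1}\ge(p_s/2)^2g(p_s)=R_s/4$. Thus $C_{\rm greedy}=\sum_sR_s\ge\frac43\pi$. ∎

### Proof of Proposition 2

*Step 1: The anonymous types.* On $[0,a]$, let

$$\beta^*(x)=\min\{S(x)-S(a),\ \delta(a+x)\}.$$

Then $\beta^*(a)=0$. Since $\pi<a$, we also have $\beta^*(0)=\delta(a)$. By Lemma 1(iv), $\beta^*$ is absolutely continuous with $0\le-(\beta^*)'\le g$ almost everywhere.

Cut $[0,a)$ into $K$ equal cells $[x_j,x_{j+1})$. From each cell, put into $B$ the initial subinterval that has probability $\beta^*(x_j)-\beta^*(x_{j+1})$. Let $\beta(x)=\Pr(v\in B,\ v>x)$. Then $\beta=\beta^*$ at the grid points. Within a cell,

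$$\beta(x)=\max\Big\{\beta^*(x_{j+1}),\ \beta^*(x_j)-\int_{x_j}^xg\Big\}\le\beta^*(x).$$

Consequently,

$$\beta(0)=\delta(a),\qquad \beta(x)\le\delta(a+x)\ \text{ for all }x\ge0,\qquad \int_0^a(\beta^*-\beta)\le \frac aK. \tag{3}$$

*Step 2: The consumer and the informed firms.* Let each firm $i$ charge $a$ after $T$ and $d_i(t)^+$ after an on-path message $\{t\}$. Treat off-path messages and ties as in Lemma 2, which covers both kinds of evidence.

Any list-price offer costs the consumer at least $a$. Any offer that follows an on-path revelation costs her at least $v$. Types outside $B$ obtain $\min\{v,a\}$. Types in $B$ obtain $a$, and their only on-path message is $T$. So no type gains by deviating.

If the consumer reveals to everyone, the prices form the usual Bertrand equilibrium. If she conceals only from her favorite, then $v\ge a$, and no rival can sell at a positive price. So informed firms price optimally.

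*Step 3: The list price.* Let $D(p)$ be $n$ times the probability that firm $i$ receives $T$ and would sell at price $p$. For $p\ge a$,

$$D(p)=S(p)+\beta(p-a).$$

By (3), $aD(a)=\pi$, and $pD(p)\le p(S(p)+\delta(p))\le\pi$ for $p>a$.

A cut to $a-x$, where $0<x<a$, adds only anonymous types with $-x\le d_i\le0$. By Lemma 1(i), it raises $D$ by at most

$$e^{g(0)x}-1\le\frac{g(0)x}{1-g(0)x}\le\frac{ag(0)\,x}{a-x}\le\frac\pi a\cdot\frac{x}{a-x}.$$

The second inequality uses $ag(0)\le1$, and the third uses (1). Hence $(a-x)D(a-x)\le\pi$, and $a$ is optimal.

*Step 4: The cost.* Sales at the list price total $\pi$. Adding the payments of those who reveal to everyone, the expected cost is

$$\pi+E\big[v\,\mathbf 1\{v<a,\ v\notin B\}\big]=\pi+\int_0^a\big(S(x)-S(a)-\beta(x)\big)dx\le C^*+\frac aK.$$

Take $K\ge a/\varepsilon$. ∎

### Proof of Proposition 3

Let $a_i$ be firm $i$'s list price, and let $j$ denote its rival. Let $E_i$ be the event that the consumer sends $T$ to $i$ and buys from $i$. Write $\nu=2\Pr$. Under $\nu$, the advantage $d_i$ has density $g(|x|)\le g(0)$, and $\nu(d_i>x)=S(x)$ for $x\ge0$.

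*Step 1: Accounting.* A firm that receives $\{t\}$ charges at least $d_i(t)$, since it sells for sure at every lower price. So a consumer who buys from a firm to which she has revealed herself has cost at least $v$. The same is true if she buys from the firm that is not her favorite. It follows that every type with $d_i>a_i$ is in $E_i$.

On $E_i$, her cost is $v-(d_i^+-a_i)$. Therefore

$$\text{expected cost}\ \ge\ E[v]-\tfrac12(G_1+G_2),\qquad G_i=\int_{E_i}(d_i^+-a_i)\,d\nu. \tag{4}$$

*Step 2: Almost every consumer in $E_i$ with $d_i<a_i$ also conceals from $j$.* Suppose that such a type $t$, with positive probability, reveals to $j$ and buys from $i$ at the list price. Her equilibrium payoff is then $u_i-a_i$, so neither of her messages obtains a price below $a_i$ from $i$.

After $\{t\}$, firm $j$ could thus sell for sure at any price below $a_i-d_i>0$. Its equilibrium profit after $\{t\}$ must be at least $a_i-d_i$. But any sale that it makes gives her the payoff $u_i-a_i$, and so takes place at the price $a_i-d_i$. It also sells with probability less than one. This is a contradiction.

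*Step 3: Both list prices are at least $a$.* Let

$$\Pi_i=a_i\nu(E_i),\qquad \beta_i(x)=\nu\big(E_i\cap\{x<d_i<a_i\}\big)\quad\text{for real }x.$$

By Step 2, the consumers counted by $\beta_i$ face the rival price $a_j$, so they have $d_i\ge a_i-a_j$. Hence $\beta_i$ is maximal at $a_i-a_j$, and $\nu(E_i)=S(a_i)+\beta_i(a_i-a_j)$.

Suppose that $a_i\le m$, so that $i$ receives $T$ with positive probability. If it raises its list price to $p$, it keeps every type with $d_i>p$ and every consumer counted by $\beta_i(p-a_j)$. Thus

$$p\,\big[S(p)+\beta_i(p-a_j)\big]\le\Pi_i\qquad\text{for all }p\ge a_i. \tag{5}$$

Taking $p=m$ gives $\Pi_i\ge\pi$. The bracket in (5) is at least $\nu(E_i)-(p-a_i)(g(a_i)+g(0))$. Letting $p\downarrow a_i$ therefore gives $\nu(E_i)\le a_i(g(a_i)+g(0))$. Together,

$$a_i^2\big(g(0)+g(a_i)\big)\ge\Pi_i\ge\pi,$$

so $a_i\ge a$. If instead $a_i>m$, then $a_i\ge a$ holds trivially.

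*Step 4: $G_i\le E[v]-C^*$.* If $a_i>m$, then $G_i\le E(v-m)^+=E[v]-C_{\rm simple}$. This suffices, because $C^*\le\pi+\int_0^a xg(x)\,dx\le C_{\rm simple}$.

Now let $a_i\le m$. Fix $x\in[0,a_i)$ and set $p=\min\{m,\max\{a_i,a+x\}\}$. Either $p=a_i$ or $p\le a+x\le a_j+x$. In both cases $\beta_i(x)\le\beta_i(p-a_j)$. By (5),

$$\beta_i(x)\le\delta(p)+\frac{\Pi_i-\pi}{p}\le\delta(a+x)+\frac{\Pi_i-\pi}{a_i}.$$

The second inequality holds because $p\ge\min\{m,a+x\}$, and $\delta$ is nonincreasing on $[a,\infty)$ and zero from $m$ on. Since $S(a_i)\le S(a)$, it follows that

$$\nu\big(E_i\cap\{d_i>x\}\big)\le\min\{S(x),\ S(a)+\delta(a+x)\}+\frac{\Pi_i-\pi}{a_i}\,\mathbf 1\{x<a_i\}.$$

This also holds for $x\ge a_i$, where the minimum equals $S(x)$. Integrating over $x\ge0$ and subtracting $\Pi_i$ gives

$$G_i\le\int_0^\infty\min\{S(x),\ S(a)+\delta(a+x)\}\,dx-\pi=E[v]-C^*.$$

With (4), this proves part 1.

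*Step 5: Part 2.* Consumers counted by $\beta_i$ have cost above $v$, so under the hypothesis $\beta_i\equiv0$. If $a_i<m$, then $\Pi_i=a_iS(a_i)<\pi$, contrary to Step 3. So both list prices are at least $m$. Every purchase then costs at least $m$ or, by Step 1, at least $v$. ∎

### Proof of Proposition 4

*Step 1: Normalization.* By Lemma 1(iv), the integrand in (2) is at most $\int_x^a(g-b)$. Hence

$$C^*-\pi\le X:=\int_0^a x\,(g(x)-b(x))\,dx.$$

It suffices to show that $X\le\kappa\pi$, where $\kappa=2-\sqrt2-\frac12\ln2$.

The ratio $X/\pi$ is unaffected by rescaling prices or the mass of consumers, so take $a=1$ and $g(0)=1$. Let $h=1-g$ and $c=\sqrt2-1$. Then $\pi=2-h(1)$ by (1), and $m\ge\sqrt2$ by Lemma 1(iii). So $b(x)=\pi/(1+x)^2-g(1+x)$ on $[0,c]$. Using $\int_0^c x(1+x)^{-2}dx=\frac12\ln2+\frac1{\sqrt2}-1$, we obtain

$$\kappa\pi-X=\int_0^1xh(x)\,dx+\int_0^cxh(1+x)\,dx-\Big(1-\frac1{\sqrt2}\Big)h(1)+\int_c^1xb(x)\,dx. \tag{6}$$

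On the uniform line, $m=\sqrt2$, $h=0$ on $[0,\sqrt2]$, and $b=0$ beyond $c$. In that case $C^*-\pi=X=\kappa\pi$, which is the claimed equality. It remains to show that (6) is nonnegative in general.

*Step 2: The first three terms.* Let $k$ be the right derivative of $-\ln g$ at $1$. By Lemma 1, $0\le k\le1/\sqrt2$. By convexity, $-\ln g(1)=ky$ for some $y\in[0,1]$, and

$$-\ln g(s)\ge\ell(s):=k\,(s-1+y)^+.$$

Therefore $h\ge1-e^{-\ell}\ge\ell-\ell^2/2$ and $h(1)\le ky$. Integrating, the first three terms of (6) sum to at least $kA_1(y)-\frac12k^2A_2(y)$, where

$$A_1(y)=\frac{c^3}3-\frac{cy}2+\frac{y^2}2-\frac{y^3}6,\qquad A_2(y)=\frac{c^4}4+\frac{2c^3y}3+\frac{c^2y^2}2+\frac{y^3}3-\frac{y^4}{12}.$$

The function $A_1$ is convex on $[0,1]$. Its minimum there is at $y=1-\sqrt{1-c}$ and equals $0.000468\ldots>0$. Since $k\le1/\sqrt2$, it follows that $kA_1\ge\sqrt2\,k^2A_1$.

*Step 3: The last term.* Let $\zeta=(2-\sqrt2)y-y^2\in(-1,1)$. The bounds on $h$ and $k$ give

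$$b(c)=h(\sqrt2)-\frac{h(1)}2\ \ge\ k\Big(c+\frac y2-\frac{(c+y)^2}{2\sqrt2}\Big)=\frac{k(1+\zeta)}{2\sqrt2}=:\gamma,$$

and $0\le\gamma\le\frac12$.

Because $\pi\le2$ and $g$ is nonincreasing, $b(x)+\sqrt2\,x$ is nondecreasing for $x\ge c$. So $b(x)\ge\gamma-\sqrt2(x-c)$ on $[c,\,c+\gamma/\sqrt2]$, which lies inside $[c,1]$. Since $b\ge0$ elsewhere,

$$\int_c^1xb(x)\,dx\ge\frac{c\gamma^2}{2\sqrt2}\ge k^2\,\frac{c\,(1+2\zeta)}{16\sqrt2}.$$

*Step 4: Combining the bounds.* We now have $\kappa\pi-X\ge k^2W(y)$, where

$$W=\sqrt2A_1-\tfrac12A_2+\frac{c\,(1+2\zeta)}{16\sqrt2}.$$

To five decimal places, the coefficients of $1,y,y^2,y^3,y^4$ in $W$ are $0.04813$, $-0.29514$, $0.62760$, $-0.40237$ and $0.04167$. So, on $[0,1]$,

$$\begin{aligned}1000\,W(y)&\ge48-296y+627y^2-403y^3+41y^4\\&=40(1-y)(3y-1)^2+y^2(41y^2-43y+12)+(15y^2-16y+8).\end{aligned}$$

The last two quadratics have negative discriminants, so $W>0$. ∎

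### Proof of Proposition 5

Let $z=140t$, and measure money in units of $1/70$. Then $z$ is uniform on $[-140,140]$ and equals firm $R$'s advantage. The table gives the messages and prices for $z>0$. Negative types behave symmetrically, and $z=0$ reveals to both firms and pays $0$. In the first row, $y$ ranges over $15/2,15/4,\dots$

| Types | Message to $R$ | $R$'s price | Message to $L$ | $L$'s price |
|---|---|---|---|---|
| $(y,2y]$ | $[y,2y]$ | $y$ | $\{z\}$ | $0$ |
| $(15,30]$ | $[-43,30]$ | $15$ | $\{z\}$ | $0$ |
| $(30,43)$ | $T$ | $45$ | $[-30,43]$ | $15$ |
| $[43,45)$ | $T$ | $45$ | $[43,45]$ | $1$ |
| $[45,140]$ | $T$ | $45$ | $\{z\}$ | $0$ |

Types in $[43,44)$ buy from $L$, and all other positive types buy from $R$. Each type sends each firm the cheapest on-path message that contains her type. No type's cost exceeds $45$, so Lemma 2 deters all other messages.

It remains to check $R$'s prices, since $L$'s are symmetric. A consumer who is quoted $p_L$ will pay $R$ up to $w=z+p_L$.

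- After $[y,2y]$, $w$ is uniform on $(y,2y]$, so $y$ is optimal.
- The message $[-43,30]$ comes from $(15,30]$, with $p_L=0$, and from $(-43,-30)$, with $p_L=45$. So $w$ is uniform on $(2,30]$, and $15$ is optimal.
- After $[-45,-43]$, $p_L=45$ and $w$ is uniform on $(0,2]$, so $1$ is optimal.
- After an on-path singleton, $w\le0$, so $0$ is optimal.

After $T$, the values of $w$ fill the intervals $(45,58)$, $[44,46)$ and $[45,140]$, each with unit density up to normalization. The price $45$ sells $13+1+95=109$ and earns $4905$. No other price earns more:

- For $p\le45$, profit is at most $p(154-p)\le4905$.
- For $45\le p\le46$, it is $p(244-3p)\le4905$.
- For $46\le p\le58$, it is $p(198-2p)\le4900.5$.
- For $p\ge58$, it is $p(140-p)^+\le4900$.

So the profile is an equilibrium.

Cost integrates to $15^2(1+\frac14+\frac1{16}+\cdots)=300$ over $(0,30]$, and to $45\cdot110-\frac12$ over $(30,140]$. In the original units, the expected cost is

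$$\frac{5249.5}{140\cdot70}<\frac{15}{28}.\qquad∎$$
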